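# Kosterlitz–Thouless Roughening and Information Saturation in Unlabelled Snapshots of Area-Preserving Maps with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Krylov subspace methods for noisy dynamical systems estimate a Perron–Frobenius operator from the kernel mean embeddings of $S+1$ unordered sets of $N$ states. We determine how much such data reveal about an area-preserving map of the two-dimensional torus with Gaussian noise of size $\sigma\le1$, when the states come from $N$ independent stationary trajectories. Up to absolute constants, the Fisher information about area-preserving perturbations equals that of $\min(N,\sigma^{-2})$ labelled trajectories.

This saturation comes with a roughening transition of Kosterlitz–Thouless type in the hidden matching between consecutive snapshots. For small $N\sigma^2$, the flux through a segment has bounded posterior variance. For large $N\sigma^2$, this variance has order $N\sigma^2\log(e/\sigma)$, and matching errors wind around the torus with probability bounded below. The proof uses a duality between particle counts and phases, and a multiscale procedure that unwraps the phases. As an application, for $N\ge\sigma^{-2}$ and area-preserving $C^\alpha$ diffeomorphisms with integer $\alpha\ge2$, the minimax rate in probability for prediction at a point is $(\sigma^4/S)^{\alpha/(2\alpha+2)}$.

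## 1. Introduction

A transfer operator moves distributions of states forward in time, so it is natural to estimate it from observed distributions. Hashimoto et al. (2019) did this for systems with additive noise. They embedded $S+1$ empirical measures, each with $N$ atoms, in a reproducing kernel Hilbert space (RKHS) and applied Arnoldi-type methods to the resulting vectors. Their analysis takes $N$ large, although they observed that large $N$ can make the vectors nearly dependent.

An empirical measure does not record which state follows which. Its atoms form an *unlabelled snapshot*, like an image of indistinguishable tracers in a fluid. At equilibrium all snapshots have the same law, and only their correlated fluctuations carry information about the dynamics. We ask how much any method can extract from them.

This is a question about the unknown matching between two snapshots. It is hardest when the noise is comparable to the distance between neighbouring particles. Fan et al. (2026) analysed this scaling on the line and asked whether the posterior has phase transitions in dimension two and above.

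In this paper, we prove that it does in dimension two, for Gaussian noise and uniformly distributed particles on the torus. Put $\rho=N\sigma^2$, fix a nonzero smooth area-preserving perturbation, and let $\sigma\to0$. If $\rho$ is small, the fraction of the Fisher information that survives the loss of the labels tends to one. If $\rho$ is large, this fraction has order $1/\rho$, uniformly in $\sigma$.

Dimension two is the critical case. On the circle, a uniform drift loses no information asymptotically at any fixed density. In the plane, the posterior fluctuations of the flux grow only logarithmically, as in the roughening transition of Fröhlich and Spencer (1981), and errors must be controlled on all scales at once. We do this with a self-contained multiscale argument.

Section 2 recalls the necessary background, and Section 3 states the two main theorems. Section 4 treats the dense phase, and Section 5 compares our work with earlier results. Section 6 derives the optimal prediction error for smooth area-preserving diffeomorphisms, and Section 7 concludes. Appendix A contains the remaining proofs.

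**Notations.** The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in Section 6 and the proof of Lemma 10. Table 1 lists the main symbols.

| Symbol | Meaning |
|---|---|
| $\mathbb T^2$ | The torus $\mathbb R^2/\mathbb Z^2$ |
| $\varphi$, $p_\sigma$ | The standard normal density on $\mathbb R^2$, and the density of $\mathcal N(0,\sigma^2I)$ modulo $\mathbb Z^2$ |
| $S$, $N$, $\rho$ | The number of transitions, the number of particles, and $N\sigma^2$ |
| $\mathcal D$ | The $\sigma$-field generated by two unlabelled snapshots |
| $I_N(v)$ | The Fisher information per transition in direction $v$ |
| $\mathcal V_N$ | The mean posterior variance of the flux through a segment |

*Table 1: Notation table.*

## 2. Background

### 2.1 Transfer operators and Krylov vectors

Let $h$ be an area-preserving diffeomorphism of $\mathbb T^2$, let $0<\sigma\le1$, and consider
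$$x_{t+1}=h(x_t)+\sigma\xi_t,\tag{1}$$
where the $\xi_t$ are independent standard normal vectors. Lebesgue measure is stationary.

Let $k(x,y)=\sum_{\omega\in2\pi\mathbb Z^2}\hat k(\omega)e^{\mathrm i\omega\cdot(x-y)}$, with $\hat k>0$ and $\sum|\omega|^2\hat k(\omega)<\infty$. The periodic Gaussian kernel is an example. Write $\mathcal H_k$ for its RKHS, $\phi$ for its feature map, and $\Phi(\mu)=\int\phi\,d\mu$. The Perron–Frobenius operator $K$ satisfies
$$K\phi(x)=\int\phi(y)\,p_\sigma(y-h(x))\,dy.$$

Given $N$ independent stationary trajectories $(x_t^i)_{0\le t\le S}$, put $\mu_{t,N}=N^{-1}\sum_i\delta_{x_t^i}$. Since $\Phi$ is injective, the *Krylov vectors* $\Phi(\mu_{0,N}),\dots,\Phi(\mu_{S,N})$ carry exactly the same information as the unlabelled snapshots. Hashimoto et al. (2019) take the $N$ trajectories to be consecutive blocks of one long trajectory. We assume throughout that they are independent.

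### 2.2 Forms on the discrete torus

Orient each edge $e$ of $\mathbb Z_L^2$, $L\ge8$, from its tail $e^-$ to its head $e^+$ in a positive coordinate direction. A *form* is a real function on the edges, with the Euclidean inner product. The gradient of a function $\beta$ on the vertices is $\nabla\beta(e)=\beta(e^+)-\beta(e^-)$. A form is *divergence-free* if it is orthogonal to all gradients.

The *curl* of a form is its oriented sum around each face. For a function $\chi$ on the faces, $\operatorname{curl}^*\chi(e)$ is the difference of $\chi$ across $e$. This form is divergence-free. A path of adjacent faces from $y$ to $x$ defines an integer form with curl $\delta_x-\delta_y$.

The *class* $[\theta]$ of a form consists of all $\theta+\nabla\beta+\nu$ with $\nu$ an integer form. Let $\iota_i$, $i=1,2$, equal $1/L$ on the edges of direction $i$ and zero elsewhere. These two forms are orthonormal and divergence-free. A curl-free integer form has integer periods. Hence the forms in $[\theta]$ with the same curl as $\theta$ are exactly
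$$\theta+\nabla\beta+j_1\iota_1+j_2\iota_2,\qquad j_1,j_2\in\mathbb Z.\tag{2}$$

## 3. Information in Unlabelled Snapshots

Consider one transition and put $u_i=h(x_t^i)$. The $u_i$ are independent and uniform, and the next snapshot consists of the points $y_i=u_i+\sigma\xi_i$. Let $\mathcal D$ be generated by the sets $\{u_i\}$ and $\{y_i\}$.

**Definition 1.** For a smooth vector field $v$ on $\mathbb T^2$, let
$$\Sigma_v=\sigma^{-1}\sum_{i=1}^Nv(u_i)\cdot\xi_i,\qquad I_N(v)=E\big(E[\Sigma_v\mid\mathcal D]^2\big).$$

**Lemma 2.** *Let $\Psi_\tau$ be the flow of a smooth divergence-free field $v$. For system (1) with map $\Psi_\tau\circ h$, the Fisher information of the Krylov vectors about $\tau$ is $S\,I_N(v)$ at every $\tau$.*

If the labelled displacements were observed, the information per transition would be $E\Sigma_v^2=N\sigma^{-2}\|v\|_2^2$.

**Theorem 3.** *There are absolute constants $c,C,\rho_0>0$ such that the following hold for all $N\ge1$, $0<\sigma\le1$ and smooth $v$.*

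*(i) If $\operatorname{div}v=0$, then*
$$c\min(N,\sigma^{-2})\,\sigma^{-2}\|v\|_2^2\le I_N(v)\le C\min(N,\sigma^{-2})\,\sigma^{-2}\|v\|_2^2.$$

*(ii) If $\rho\le\rho_0$, then $0\le N\sigma^{-2}\|v\|_2^2-I_N(v)\le CN\|v\|_{C^1}^2$.*

Thus the relative loss for fixed $v$ is $O(\sigma^2)$ throughout the range $\rho\le\rho_0$. By (i), this fails for divergence-free $v$ once $\rho$ is large.

To describe what changes, call $(\xi_i')$ a *matching* if $\{u_i+\sigma\xi_i'\}=\{y_i\}$. Its posterior probability is proportional to $\prod_i\varphi(\xi_i')$. Draw $\xi'$ from the posterior, independently of $\xi$ given $\mathcal D$, and discard the displacements that the two share. Follow true displacements forward and sampled displacements backward, alternately. This produces closed polygons on the torus, which we call *loops*.

Let $\Xi$ be the net number of upward crossings of $[0,1/4]\times\{0\}$ by the true displacement segments, and put $\mathcal V_N=E\operatorname{Var}(\Xi\mid\mathcal D)$.

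**Theorem 4.** *There are absolute constants $c,C>0$ and $0<\rho_0<\rho_1<\infty$ such that the following hold for all $N\ge1$ and $0<\sigma\le1$.*

*(i) If $\rho\le\rho_0$, then $\mathcal V_N\le C\rho$. For $t>0$, the probability that some loop is longer than $t\sigma$ is at most $CNe^{-t}$.*

*(ii) If $\rho\ge\rho_1$, then*
$$c\rho\log(e/\sigma)\le\mathcal V_N\le C\rho\log(e/\sigma).$$
*With probability at least $1/48$, some loop is not contractible.*

Locally, the loops are the level lines of an integer-valued height function. The quantity $2\mathcal V_N$ is the mean squared change in height along the segment. Theorem 4 therefore gives a passage from bounded to logarithmic height fluctuations, which is what we mean by Kosterlitz–Thouless roughening.

**Remark 5.** On the circle, take $v=1$ and $T=\sin2\pi(\sum y_i-\sum u_i)$. Then
$$I_N(v)\ge(E[T\Sigma_v])^2/ET^2\ge N\sigma^{-2}e^{-4\pi^2N\sigma^2}.$$
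The relative loss thus tends to zero as $\sigma\to0$ at every fixed density $N\sigma$.

## 4. Multiscale Analysis of the Dense Phase

We bound the information in three steps. Subsection 4.1 shows that a small random form can be recovered accurately from its class. Subsection 4.2 converts this recovery of phases into a loss of information about particle counts. Subsection 4.3 finds these counts inside the continuous model.

### 4.1 Unwrapping of random phases

**Proposition 6.** *There is an absolute $\epsilon_0>0$ with the following property. Let $(\theta_e)$ be i.i.d. symmetric variables with a continuous distribution on $[-1,1]$. Suppose that $Ee^{t\theta_e}\le e^{\epsilon t^2/2}$ for all $t$, where $\epsilon\le\epsilon_0$. Then, for every $L\ge8$ and every divergence-free form $a$,*
$$E\operatorname{Var}\big(\langle a,\theta\rangle\mid[\theta]\big)\le Ce^{-c/\epsilon}\|a\|^2.$$

The class determines the curl up to integers. We regard the integer errors as charges and cancel them scale by scale. In two dimensions a cutoff across an annulus has bounded energy at every radius. Each of many nested annuli can therefore vote on the enclosed charge with the same accuracy.

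**Proof.** Distances are taken in the maximum norm on the discrete torus. Fix an ordering of the faces. Let $\lfloor t\rceil$ be the integer nearest to $t$, with ties rounded towards zero. Call a field on faces or edges *$R$-local* if each value is an odd function of the $\theta_e$ within distance $R$. Put
$$A=45,\qquad R_0=e^{1/(64A\epsilon)},\qquad R_{j+1}=R_j^{3/2}.$$
Taking $\epsilon_0$ small makes $R_0$ as large as we need.

For $j=0$, and for each $j\ge1$ with $R_j\le L$, we construct three $R_j$-local fields: a real field $\kappa_j$ on faces, an integer field $q_j$ on faces, and an integer form $\nu_j$. They will satisfy the following.

- (a) $\kappa_j=\operatorname{curl}(\theta+\nu_j)+q_j$, and $\kappa_j$ is almost surely a function of $[\theta]$.
- (b) $|\kappa_j|,|q_j|\le R_j^9$.
- (c) $P(q_j(x)\ne0)\le R_j^{-A}$ for every face $x$.
- (d) $\nu_0=0$, and $E\langle a',\nu_j-\nu_{j-1}\rangle^2\le R_j^{-2}\|a'\|^2$ for $j\ge1$ and every form $a'$.

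By the triangle inequality, (d) gives
$$E\langle a',\nu_j\rangle^2\le R_0^{-2}\|a'\|^2\le\epsilon\|a'\|^2.\tag{3}$$

Start with $q_0=-\lfloor\operatorname{curl}\theta\rceil$ and $\kappa_0=\operatorname{curl}\theta+q_0$. Property (c) holds because $P(|\operatorname{curl}\theta(x)|\ge1/2)\le2e^{-1/(32\epsilon)}$. The others are immediate.

*Votes.* Assume that stage $j$ is complete and $R_{j+1}\le L$. Write $R=R_j$ and $R'=R_{j+1}$. Let $J$ be an odd integer within $1$ of $\frac15\log_4R$. Put $r_l=4^lR$ and $D=5r_J$, so that $D\le r_{2J}\le R'/100$.

For $1\le l\le2J$, let $\chi_{l,x}$ equal $1$ within distance $r_l$ of $x$, vanish beyond distance $2r_l$, and be linear in the distance in between. Then $\|\operatorname{curl}^*\chi_{l,x}\|^2\le C$. The $l$-th *vote* at $x$ is $\lfloor\langle\chi_{l,x},\kappa_j\rangle\rceil$. By (a),
$$\langle\chi_{l,x},\kappa_j\rangle=\langle\chi_{l,x},q_j\rangle+Z_l,\qquad Z_l=\langle\operatorname{curl}^*\chi_{l,x},\theta+\nu_j\rangle.$$
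By (3) and Chebyshev's inequality, $P(|Z_l|\ge1/2)\le C\epsilon$. The variable $Z_l$ depends only on edges whose distance from $x$ lies in $[r_l-R-1,\,2r_l+R+1]$. These intervals are disjoint, so $Z_1,\dots,Z_{2J}$ are independent.

Call the first $J$ votes *inner* and the rest *outer*. Call $x$ *unreliable* if $|Z_l|\ge1/2$ for more than half the indices in either group. Since $J\ge\frac1{10}\log_4R$, a small absolute $\epsilon_0$ gives
$$P(x\text{ is unreliable})\le2\cdot2^J(C\epsilon)^{J/2}\le R^{-2A}.\tag{4}$$

*Update.* A face is an *alarm* if the median of its inner votes is nonzero. An alarm is a *leader* if it comes first among the alarms within distance $D$ of it. At each leader, subtract the median of its outer votes from both $\kappa_j$ and $q_j$. Call the results $\kappa_{j+1}$ and $q'$.

An *island* is a nonempty subset of $\operatorname{supp}q'$ that has diameter at most $D$ and lies at distance greater than $D$ from the rest of the support. Distinct islands are disjoint. An island is *neutral* if $q'$ sums to zero on it.

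In each neutral island, join the first face to every other face $x$ by a shortest path, horizontal and then vertical, with weight $q'(x)$. The resulting integer form has curl equal to $q'$ restricted to the island. Add all these forms to $\nu_j$ to obtain $\nu_{j+1}$. Set $q'$ to zero on the neutral islands to obtain $q_{j+1}$.

The new fields are $R'$-local and satisfy (a). Every vote is bounded by $R'^2R^9=R'^8$. Hence $|\kappa_{j+1}|,|q'|\le R'^9$, which gives (b).

*Proof of (c).* Let $U$ and $U'$ be the balls about $x$ of radii $R'/3$ and $R'/4$. Suppose that $U$ contains no unreliable face and that $Q=U\cap\operatorname{supp}q_j$ has diameter at most $2R$. We claim that $q_{j+1}(x)=0$.

Let $\bar q$ be the sum of $q_j$ over $Q$. The cutoffs centred in $U'$ are supported in $U$. Every alarm in $U'$ is therefore within $2r_J$ of $Q$. Since $2r_J+2R\le r_{J+1}$, its outer cutoffs equal $1$ on $Q$, and its outer median is $\bar q$.

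We may assume $q'(x)\ne0$. Then $Q$ and the alarms in $U'$ together form a set of diameter at most $D$ that contains $x$. If $\bar q\ne0$, every face of $Q$ is an alarm. In that case there is exactly one leader within $3D$ of $x$, and it subtracts $\bar q$. If $\bar q=0$, nothing is subtracted there. In both cases $x$ lies in a neutral island, which proves the claim.

Values of $q_j$ at distance greater than $2R$ are independent, and $|U|\le R'^2$. By (4) and the induction hypothesis,
$$P(q_{j+1}(x)\ne0)\le(R'^2+R'^4)R^{-2A}\le R'^{-A}.$$

*Proof of (d).* Let $\Delta=\nu_{j+1}-\nu_j$. Then $|\Delta|\le R'^{11}$, and $E\Delta=0$ by oddness. If $\Delta(e)\ne0$, some face within $R'/3$ of $e$ is unreliable or lies in $\operatorname{supp}q_j$. This has probability at most $2R'^2R^{-A}\le R'^{-27}$. Each $\Delta(e)$ is correlated with at most $R'^3$ of the values of $\Delta$. Hence
$$E\langle a',\Delta\rangle^2\le R'^{\,3+22-27}\|a'\|^2=R'^{-2}\|a'\|^2.$$

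*The estimator.* Let $j$ be the last stage, so that $L<R_j^{3/2}$. Choose $\hat\theta\in[\theta]$ with curl $\kappa_j$ and $|\langle\iota_i,\hat\theta\rangle|\le1/2$ for $i=1,2$. If no such form exists, put $\hat\theta=0$. Estimate $\langle a,\theta\rangle$ by $\langle a,\hat\theta\rangle$, truncated at $\pm2L\|a\|$. Truncation cannot increase the error.

The event $q_j\not\equiv0$ has probability at most $R_j^{3-A}$. It contributes at most $16R_j^{6-A}\|a\|^2$ to the mean squared error. On its complement, (2) applied to $\theta+\nu_j$ bounds the error by
$$|\langle a,\nu_j\rangle|+\|a\|\sum_{i=1}^2|j_i|,$$
where $j_i$ is an integer nearest to $\langle\iota_i,\theta+\nu_j\rangle$. An integer nearest to $s+t$ has modulus at most $4|s|1_{|s|\ge1/4}+4|t|$. Apply this with $s=\langle\iota_i,\theta\rangle$, which is sub-Gaussian with parameter $\epsilon$, and $t=\langle\iota_i,\nu_j\rangle$. The first inequality in (3) completes the proof. ∎

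### 4.2 Duality between phases and counts

Let $n_e^+,n_e^-$ be independent Poisson variables of mean $m$, one pair for each edge. They will count particles that start at $e^-$ and end at $e^+$ or $e^-$, respectively. Let $\mathcal G$ be generated by the totals $n_e^++n_e^-$ and by all the variables $\langle\nabla\beta,n^+\rangle$. It determines how many particles start and end at each vertex.

**Proposition 7.** *For all $m>0$, $L\ge8$ and divergence-free $a$,*
$$E\big(E[\langle a,n^+-n^-\rangle\mid\mathcal G]^2\big)\le C\|a\|^2.$$

**Proof.** The unconditional second moment is $2m\|a\|^2$, so we may assume that $m$ is large. Let $f$ range over the pairs $(e,\pm)$, and let $P(n)$ be the law of the counts. Give the complex variables $w_f$ the Gaussian measure $\Lambda$ with density $\prod_f(m/\pi)e^{-m|w_f|^2}$. The monomials
$$\psi_n(w)=\prod_f(m^{n_f}/n_f!)^{1/2}w_f^{n_f}$$
are orthonormal in $L^2(\Lambda)$. Put
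$$\Omega=\sum_n\sqrt{P(n)}\,\psi_n=\prod_fe^{mw_f-m/2}.$$
Under the probability measure $\Lambda_1=|\Omega|^2\Lambda$, the $w_f$ are independent complex Gaussians with mean $1$ and variance $1/m$.

For $G\in L^2(\Lambda_1)$, define $\mathcal TG(n)=\langle G\Omega,\psi_n\rangle_\Lambda/\sqrt{P(n)}$. Bessel's inequality gives
$$E|\mathcal TG|^2\le\|G\|_{L^2(\Lambda_1)}^2.\tag{5}$$
Comparing coefficients gives $\mathcal Tw_f=n_f/m$ and $\mathcal T\bar w_f=1$. Therefore
$$\langle a,n^+-n^-\rangle=2\mathrm im\,\mathcal TG_0,\qquad G_0=\sum_ea_e(\operatorname{Im}w_e^+-\operatorname{Im}w_e^-).\tag{6}$$

Let $\theta_e=(\arg w_e^+-\arg w_e^-)/2\pi$, with principal arguments. Let $G=2\pi E_{\Lambda_1}[\langle a,\theta\rangle\mid[\theta]]$. By symmetry, we may take $G$ to be a bounded odd function of $[\theta]$. It then changes sign under complex conjugation. It is also invariant under all the rotations
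$$w_e^+\mapsto e^{2\pi\mathrm i(s_e+\nabla\beta(e))}w_e^+,\qquad w_e^-\mapsto e^{2\pi\mathrm is_e}w_e^-,\qquad s_e\in\mathbb R.$$

For an atom $\mathcal A$ of $\mathcal G$, put $\Omega_{\mathcal A}=\sum_{n\in\mathcal A}\sqrt{P(n)}\psi_n$. The rotations preserve $\Lambda$ and multiply $\Omega_{\mathcal A}$ by a character. Different atoms give different characters. Thus
$$E[1_{\mathcal A}\mathcal TG]=\langle G\Omega,\Omega_{\mathcal A}\rangle_\Lambda=\int G\,|\Omega_{\mathcal A}|^2\,d\Lambda=0.$$
The last equality holds because $\Omega_{\mathcal A}$ has real coefficients, so its modulus is unchanged by conjugation. Hence $E[\mathcal TG\mid\mathcal G]=0$. By (5) and (6), the quantity to be bounded is at most $4m^2\|G_0-G\|_{L^2(\Lambda_1)}^2$.

The variables $\arg w_f-\operatorname{Im}w_f$ are independent, centred, and bounded by $C|w_f-1|^2$. So $\|G_0-2\pi\langle a,\theta\rangle\|^2\le Cm^{-2}\|a\|^2$. Since $|\arg w|\le\pi|w-1|$, Proposition 6 applies with $\epsilon=C/m$. It gives $\|2\pi\langle a,\theta\rangle-G\|^2\le Ce^{-cm}\|a\|^2$. Combining these bounds proves the proposition. ∎

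### 4.3 From counts to particles

Let $\Pi$ be a Poisson process of pairs $(u,y)$ with integrable intensity $\gamma$. Suppose that $\iint\eta=0$ and $\iint\eta^2/\gamma<\infty$. Let $\mathcal J(\eta,\gamma)$ be the second moment of the conditional expectation of $\sum_\Pi\eta/\gamma$ given the two projections of $\Pi$. Its square root is a seminorm in $\eta$.

**Lemma 8.** *(a) If $\sum_z\gamma_z\le\gamma$ for a finite family, then $\mathcal J(\sum_z\eta_z,\gamma)\le\sum_z\mathcal J(\eta_z,\gamma_z)$.*

*(b) If $\gamma$ is a product of a function of $u$ and a function of $y$, and both marginals of $\eta$ vanish, then $\mathcal J(\eta,\gamma)\le(\iint\eta^2/\gamma)/\iint\gamma$.*

**Proof.** For (a), write $\Pi$ as a union of independent processes $\Pi_z$ of intensities $\gamma_z$ and a remainder. Given $\Pi$, a point belongs to $\Pi_z$ with probability $\gamma_z/\gamma$. Thus $\sum_\Pi\sum_z\eta_z/\gamma$ is the conditional expectation of $\sum_z\sum_{\Pi_z}\eta_z/\gamma_z$. Conditioning on the projections of every component can only increase the second moment, and it makes the terms independent and centred.

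For (b), given projections with $n\ge1$ points each, the pairing is uniform. The conditional expectation is $n^{-1}\sum_{i,j}(\eta/\gamma)(u_i,y_j)$. Its $n^2$ summands are orthogonal, and each has the stated second moment. ∎

**Proof of the upper bound in Theorem 3(i).** The bound $N\sigma^{-2}\|v\|_2^2$ is immediate, so it remains to prove the bound $C\sigma^{-4}\|v\|_2^2$.

By exchangeability, $I_n(v)/n^2$ is the second moment of the conditional expectation of the first summand of $\Sigma_v$. Revealing the last particle shows that it is nonincreasing in $n$. If $\mathsf n$ is Poisson with mean $N$, then
$$EI_{\mathsf n}(v)\ge I_N(v)\,E[(\mathsf n/N)^21_{\mathsf n\le N}]\ge cI_N(v).$$
We may therefore use a Poisson number of particles.

Dilate the torus by $L=4\lceil2/\sigma\rceil$, and replace $v$ by $Lv(\cdot/L)$. This multiplies $\|v\|_2^2$ by $L^4$. The noise now has standard deviation $s=L\sigma\in[8,12]$ and a periodic density $p$. The particle density is $\varrho=N/L^2$. With
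$$\gamma(u,y)=p(y-u),\qquad\eta(u,y)=-v(u)\cdot\nabla p(y-u),$$
we have $EI_{\mathsf n}=\mathcal J(\varrho\eta,\varrho\gamma)$, and we must bound this by $C\|v\|_2^2$. Both marginals of $\eta$ vanish, since $\operatorname{div}v=0$.

*Decomposition.* For $z\in\mathbb Z_L^2$, let $1_z$ be the indicator of the cell $Q_z=z+[0,1)^2$. Let $Q_z^+$ be the union of $Q_z$ and its right and upper neighbours. For an edge $e$ of direction $i$, let $f_e(u)$ be the integral of $v_i(u)p(y-u)$ over $y$ in the common side of its two cells. Put $a_e=\int f_e$. The divergence theorem gives
$$\int_{Q_z}\eta(u,y)\,dy=\sum_{e^+=z}f_e(u)-\sum_{e^-=z}f_e(u).$$
Integrating in $u$ shows that $a$ is divergence-free. The same identity gives $\eta=\sum_z\eta_z+\eta_a$, where
$$\begin{aligned}
\eta_z(u,y)&=1_z(y)\Big(\eta(u,y)-\int_{Q_z}\eta(u,\cdot)\Big)+\sum_{e^-=z}\big(f_e(u)-a_e1_z(u)\big)\big(1_{e^+}(y)-1_z(y)\big),\\
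\eta_a(u,y)&=\sum_ea_e1_{e^-}(u)\big(1_{e^+}(y)-1_{e^-}(y)\big).
\end{aligned}$$
Both marginals of each $\eta_z$ vanish.

*The local terms.* Let $G_z(u)=\exp(-\operatorname{dist}(u,z)^2/2s^2)$. For $y$ in the closure of $Q_z^+$, the Gaussian formula gives
$$p(y-u)\ge c_1G_z(u)^{1.2},\qquad(p+|\nabla p|)(y-u)\le CG_z(u)^{0.8}.$$
By Cauchy–Schwarz, $\|a\|^2\le C\|v\|_2^2$. Moreover,
$$|\eta_z(u,y)|\le C1_{Q_z^+}(y)\Big(|v(u)|G_z(u)^{0.8}+1_z(u)\sum_{e^-=z}|a_e|\Big).$$
The products $\gamma_z=\frac13c_1G_z(u)^{1.2}1_{Q_z^+}(y)$ satisfy $\sum_z\gamma_z\le\gamma$ and $\iint\gamma_z\ge c$. The bound in Lemma 8(b) is unchanged when both arguments are multiplied by $\varrho$. Hence
$$\mathcal J\Big(\varrho\sum_z\eta_z,\varrho\gamma\Big)\le C\int|v|^2\sum_zG_z^{0.4}+C\|a\|^2\le C\|v\|_2^2.$$

*The lattice term.* Let $m=c_2\varrho$, where $2c_2$ is a lower bound for $s^{-2}\varphi(\cdot/s)$ on the disc of radius $3$. We can split the particles into a remainder and independent Poisson processes of intensities $m1_{e^-}(u)1_{e^\pm}(y)$. In the latter processes, each displacement stays inside the two cells of $e$. Let $n_e^\pm$ be their sizes.

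Let $\mathcal G'$ be generated by $\mathcal G$, the remainder, and the two projections of the union of these processes. It contains $\mathcal D$. Given all counts, the projected points are independent and uniform in their cells, and $\mathcal G$ determines their numbers. Thus the counts have the same conditional law given $\mathcal G'$ as given $\mathcal G$.

As in Lemma 8(a), $\sum_\Pi\eta_a/\gamma$ is the conditional expectation of $c_2^{-1}\langle a,n^+-n^-\rangle$ given $\Pi$. Proposition 7 now gives $\mathcal J(\varrho\eta_a,\varrho\gamma)\le C\|a\|^2\le C\|v\|_2^2$. The triangle inequality finishes the proof. ∎

**Proof of Theorem 4(ii).** *Upper bound.* Take the signed angle subtended by the segment, divide it by $2\pi$, and cut it off smoothly away from the segment. This gives a bounded function $f$ on $\mathbb T^2$ that jumps by one upward across the segment. Elsewhere $|\nabla f|\le C/d_0$, where $d_0$ is the distance to the nearer endpoint.

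A particle's crossing number differs from $f(y)-f(u)$ by the integral of $\nabla f$ along its displacement. This difference is at most
$$C(1+\sigma|\xi|)\min\big(1,\sigma|\xi|/d_0(u)\big).$$
Indeed, use the gradient bound when $\sigma|\xi|\le d_0(u)/2$, and otherwise use the boundedness of $f$ and count the crossings. The second moment of the difference is at most $C\sigma^2\log(e/\sigma)$. Since $\sum f(y_i)-\sum f(u_i)$ is observed,
$$\mathcal V_n\le Cn\sigma^2\log(e/\sigma)\quad\text{for every }n.\tag{7}$$

*Lower bound.* Use the preceding construction with a Poisson number $\mathsf n$ of mean $N/2$, so that $m\ge c\rho$. Let $a'$ be the indicator of the $L/4$ vertical edges that cross the segment, and let $a$ be its divergence-free projection. The difference $\Xi-\langle a',n^+\rangle$ depends only on the remainder, and $a'-a$ is a gradient. Hence $\Xi-\frac12\langle a,n^+-n^-\rangle$ is $\mathcal G'$-measurable. Proposition 7 gives
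$$E\mathcal V_{\mathsf n}\ge E\operatorname{Var}(\Xi\mid\mathcal G')\ge\tfrac14(2m-C)\|a\|^2.$$

The curl of $a'$ is $\delta_x-\delta_{x'}$ for two faces at distance $L/4$. Put
$$\chi=\Big(1-\frac{\log(1+\operatorname{dist}(\cdot,x))}{\log(1+L/4)}\Big)_+.$$
Then $\langle a,\operatorname{curl}^*\chi\rangle=1$ and $\|\operatorname{curl}^*\chi\|^2\le C/\log L$. So $\|a\|^2\ge c\log L$, and $E\mathcal V_{\mathsf n}\ge c\rho\log(e/\sigma)$ for large $\rho$.

Revealing one particle shows that $\mathcal V_n$ is nondecreasing. By (7), the event $\mathsf n>N$ contributes at most $Ce^{-cN}\rho\log(e/\sigma)$ to $E\mathcal V_{\mathsf n}$. Since $N\ge\rho_1$, the lower bound for $\mathcal V_N$ follows when $\rho_1$ is large.

*Winding.* Take $v=(1,0)$, and let $\Sigma_v'$ be computed from $\xi'$. The total horizontal winding number of the loops is $W=\sigma^2(\Sigma_v-\Sigma_v')$. By Theorem 3(i), $EW^2=2(\rho-\sigma^4I_N(v))\ge\rho$ for large $\rho$. Both $\sigma^2\Sigma_v$ and $\sigma^2\Sigma_v'$ have law $\mathcal N(0,\rho)$, so $EW^4\le48\rho^2$. Therefore $P(W\ne0)\ge(EW^2)^2/EW^4\ge1/48$. ∎

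## 5. Connection to Existing Results

Two unlabelled snapshots form a *broken sample*. DeGroot and Goel (1980) studied its Fisher information for a normal correlation, and Lemma 8(b) is essentially their calculation at independence. Bai and Hsing (2005) and Jiao et al. (2025) determined when a broken sample can be distinguished from independent samples. Harchaoui et al. (2020) found limit laws for conditional expectations such as $E[\Sigma_v\mid\mathcal D]$ at fixed noise. Theorem 3 is uniform as $\sigma\to0$ with $N\sigma^2$ fixed, where the transition occurs.

Chertkov et al. (2010) estimated flow parameters by approximately summing over matchings. Kunisky and Niles-Weed (2022) studied recovery of the matching itself. The closest work is that of Fan et al. (2026). Theorem 4 answers their question about phase transitions in dimension two, for the periodic Gaussian model with uniform density.

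Li et al. (2026) obtain minimax rates for the optimal transport displacement between two snapshots. Nguyen and Malysheva (2026) study identification from distributions, where stationary circulation is invisible. Our results measure how much of this circulation remains visible when the same particles are observed repeatedly.

The mechanism of Kosterlitz and Thouless (1973) was made rigorous by Fröhlich and Spencer (1981). Garban and Sepúlveda (2020) extended their expansion to obtain a statistical transition for a Gaussian free field observed modulo a period. We use neither result. Our variables are Poisson counts, and we need their posterior variance to relative accuracy $O(1/m)$.

Several ingredients have earlier sources.

- Hierarchical removal of isolated errors goes back to Gács (1986), and Bravyi and Haah (2013) use it with neutral clusters. Abbe et al. (2018) use a multiscale argument for planar synchronization over finite groups. In Proposition 6 the charges are not observed, and the votes of nested annuli are what locate them.
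- Proposition 7 uses the space of Bargmann (1961). It is a form of number–phase uncertainty, related in spirit to the duality between lattice decoding and Gaussian sampling of Regev (2009).
- Extracting a product component from the noise resembles the blanket decomposition of Balle et al. (2019).
- The loop count in Appendix A is the standard first-moment argument for planted matchings, as in Ding et al. (2023).

## 6. Evaluation of Optimal Prediction Errors

We now return to the prediction $K\phi(x_*)$ at a given state $x_*$. Fix an integer $\alpha\ge2$ and $B>1$. Let $\mathcal F$ be the class of area-preserving $C^\alpha$ diffeomorphisms whose partial derivatives of orders $1,\dots,\alpha$ are bounded by $B$. An estimator is an $\mathcal H_k$-valued function of the Krylov vectors, and it may use $\sigma,\alpha,B$. Constants may now depend on $k,\alpha,B$.

**Theorem 9.** *Let $S\ge1$, $0<\sigma\le1$, $N\ge\sigma^{-2}$, and $r=(\sigma^4/S)^{\alpha/(2\alpha+2)}$.*

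*(i) Every estimator $\hat u$ satisfies $\sup_{h\in\mathcal F}P(\|\hat u-K\phi(x_*)\|_k\ge cr)\ge1/3$.*

*(ii) There is an estimator such that, for every $\delta>0$,*
$$\sup_{h\in\mathcal F}P(\|\hat u-K\phi(x_*)\|_k>C_\delta r)\le\delta.$$

*The constants do not depend on $S,N,\sigma,x_*$.*

In particular, no method based on these Krylov vectors is uniformly consistent as $N\to\infty$ with $S$ and $\sigma$ fixed.

Put $\ell=r^{1/\alpha}$ and
$$b=\frac r\sigma=\frac{\sigma}{\ell\sqrt S}=\sigma^{(\alpha-1)/(\alpha+1)}S^{-\alpha/(2\alpha+2)}\le1.$$
Let $U_\ell$ be the square of side $\ell$ centred at $x_*$. A *window* is a function $\chi(x)=\chi_0((x-x_*)/\ell)$, where $\chi_0$ is a fixed smooth function supported in $[-\frac12,\frac12]^2$. Define
$$T(F)=\frac N{S\ell^2}\sum_{t<S}\iint F(x,y)\,(\mu_{t,N}-\mathrm{Leb})(dx)\,(\mu_{t+1,N}-\mathrm{Leb})(dy).$$
Call $F$ *admissible* if it vanishes for $x\notin U_\ell$ and satisfies $|F|\le C$, $\int F\,dy=0$ and $\int|F|\,dy\le C\sigma^2$.

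**Lemma 10.** *Let $h\in\mathcal F$, $N\ge\sigma^{-2}$, and let $F$ be admissible.*

*(a) $ET(F)=\ell^{-2}\iint F(x,y)p_\sigma(y-h(x))\,dx\,dy$ and $\operatorname{Var}T(F)\le Cb$.*

*(b) If $S=1$, then $E|T(F)-ET(F)|^q\le C_qb^q$ for every $q\ge2$.*

*(c) If $F(x,y)=\chi(x)\sigma^3\partial_ip_\sigma(y-h(x))$ for a window $\chi$, then $ET(F)^2\le Cb^2$.*

**Proof of Theorem 9.** For two maps $h,h'$, the squared distance between their predictions is
$$\sum_\omega\hat k(\omega)e^{-\sigma^2|\omega|^2}\big|e^{\mathrm i\omega\cdot h(x_*)}-e^{\mathrm i\omega\cdot h'(x_*)}\big|^2.$$
This is comparable to $\operatorname{dist}(h(x_*),h'(x_*))^2$. It therefore suffices to consider estimation of $h(x_*)$.

(i) Take a smooth divergence-free field $V$ that is supported in the disc of radius $1/4$ and equals $(1,0)$ near zero. Let $v=V((\cdot-x_*)/\ell)$. For $\tau\le\ell$, the derivatives of order $j$ of $\Psi_\tau-\mathrm{id}$ are $O(\tau\ell^{-j})$. For $\tau=c'r$ with $c'$ small, we thus have $\Psi_\tau\in\mathcal F$, and $\Psi_\tau$ moves $x_*$ by $\tau$.

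By Lemma 2 and Theorem 3(i), the total variation distance between the laws of the data under $\Psi_0$ and $\Psi_\tau$ is at most
$$\tfrac12\tau\sqrt{SI_N(v)}\le C\tau\sqrt S\,\ell\sigma^{-2}=Cc'.$$
Choose $Cc'\le1/3$. Every test between the two maps then errs with probability at least $1/3$ under one of them, which proves (i).

(ii) Fix $\chi_0$ positive on the open unit square. For a polynomial map $g$ of degree less than $\alpha$, define
$$M(g)=T\big(\chi(x)\sigma^2(p_\sigma(y-g(x))-1)\big).$$
Let $g_0$ be the Taylor polynomial of $h$ at $x_*$, so that $|g_0-h|\le Cb\sigma$ on $U_\ell$. Lemma 10(a) gives
$$EM(g)=\ell^{-2}\int\chi(x)\,\sigma^2\big(p_{\sqrt2\sigma}(g(x)-h(x))-1\big)\,dx.$$
The Fourier series of $p_{\sqrt2\sigma}$ shows that $\sigma^4\nabla^2p_{\sqrt2\sigma}(z)\preceq-cI$ for $|z|\le c\sigma$. This density is also a product of two even functions that decrease on $[0,1/2]$. Hence, with $|z|$ the torus distance,
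$$\sigma^2\big(p_{\sqrt2\sigma}(0)-p_{\sqrt2\sigma}(z)\big)\ge c\min(1,|z|^2/\sigma^2).\tag{8}$$

Near any $g$, use the coordinates $g+\sigma\zeta((\cdot-x_*)/\ell)$. Here $\zeta$ lies in the space of polynomial maps, of dimension $D$, with the supremum norm on the unit square. Every partial derivative of $M$ in $\zeta$ is $T$ of an admissible function. By Sobolev embedding in $\zeta$, the moment bounds in Lemma 10(a) and (b) also hold for the suprema of $M-EM$ and its Hessian over a unit ball.

Since the loss is bounded, it suffices to prove an $O_P(r)$ error along every sequence of $(S,N,\sigma,h)$ with $r\to0$. Along such a sequence, $\ell,b\to0$.

*Pilot estimate.* Let $S_0=S$ if $S\ge\sigma^{-6D}$, and let $S_0=1$ otherwise. Use the first $S_0$ transitions and the corresponding width $\ell_0\ge\ell$. Let $\tilde g$ maximize $M$ over the polynomials whose derivatives of positive order at $x_*$ are bounded by $B$. Modulo integer constants, this set is covered by $C\sigma^{-D}$ unit balls.

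In the first case $S\to\infty$, and Lemma 10(a) gives $E\sup|M-EM|^2\le C\sigma^{-D}b\le CS^{-1/6}$. In the second case $\sigma\to0$, and Lemma 10(b) with large $q$ gives $E\sup|M-EM|^q\to0$. In both cases $\ell_0\to0$ and $EM(\tilde g)\ge EM(g_0)-o_P(1)$.

By (8), $\tilde g-g_0$ is within $o_P(\sigma)$ of $\mathbb Z^2$ on all but a vanishing fraction of $U_{\ell_0}$. Its oscillation there is $O(\ell_0)$, so only one integer vector is involved. For polynomials of bounded degree on a square, convergence in measure implies uniform convergence. Thus $\sup_{U_{\ell_0}}|\tilde g-g_0|=o_P(\sigma)$ modulo $\mathbb Z^2$.

*Final estimate.* Using all $S$ transitions, let $\hat g$ maximize $M$ subject to $\sup_{U_\ell}|g-\tilde g|\le c_3\sigma$, where $c_3$ is a small constant. Use coordinates centred at $g_0$. With probability tending to one, the constraint set contains $\zeta=0$ and lies in the ball $\|\zeta\|\le2c_3$, and $\nabla^2M\preceq-cI$ on that ball. Then $M(\hat g)\ge M(g_0)$ implies $\|\hat\zeta\|\le C|\nabla M(0)|$.

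Each coordinate of $\nabla M(0)$ is $T(F)+bT(F')$, where $F$ is as in Lemma 10(c) and $F'$ is admissible. Hence $\nabla M(0)=O_P(b)$. The error of $\hat g(x_*)$ is therefore $O_P(\sigma b)=O_P(r)$, and we take $\hat u=\int\phi(y)p_\sigma(y-\hat g(x_*))\,dy$. ∎

## 7. Conclusion and Future Work

For area-preserving maps of $\mathbb T^2$ with Gaussian noise, we found the order of the information in unlabelled snapshots of independent stationary trajectories. We showed that the hidden matching has a flat phase and a logarithmically rough phase, and we derived the optimal prediction rate for $N\ge\sigma^{-2}$.

Our arguments leave a gap between $\rho_0$ and $\rho_1$ and do not show that there is a single critical density. The Kosterlitz–Thouless picture suggests that there is one, and that the limiting relative loss of information jumps there. Dissipative maps and consecutive blocks of a single trajectory also remain to be treated.

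## Appendix A. Proofs

### Proof of Lemma 2

Put $h_\tau=\Psi_\tau\circ h$, and list each snapshot in an independent uniformly random order. Since Lebesgue measure is stationary for every $\tau$, the joint density is
$$\prod_{t<S}\frac1{N!}\sum_\pi\prod_ip_\sigma\big(x_{t+1}^{\pi(i)}-h_\tau(x_t^i)\big).$$
We have $\partial_\tau h_\tau=v\circ h_\tau$. The logarithmic derivative of the $t$-th factor is therefore $E[\Sigma_v\mid\mathcal D]$ with $u_i=h_\tau(x_t^i)$. Each factor is a transition density, so these derivatives are martingale differences and their second moments add. ∎

### Proof of the lower bound in Theorem 3(i)

Let $\eta(u,y)=-v(u)\cdot\nabla p_\sigma(y-u)$. Both of its marginals vanish, and
$$\|\eta\|_2^2=\tfrac12\|v\|_2^2\sum_\omega|\omega|^2e^{-\sigma^2|\omega|^2}\ge c\sigma^{-4}\|v\|_2^2.$$
The statistic $Y=\sum_{i,j}\eta(u_i,y_j)$ is $\mathcal D$-measurable. Its terms with $i\ne j$ have mean zero in each particle separately. Hence $E[Y\Sigma_v]=N\|\eta\|_2^2$ and
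$$\operatorname{Var}Y\le(N\|p_\sigma\|_\infty+2N^2)\|\eta\|_2^2.$$
Since $\|p_\sigma\|_\infty\le C\sigma^{-2}$, Cauchy–Schwarz gives $I_N(v)\ge\|\eta\|_2^2/(2+C/\rho)$, as required. ∎

### Proof of Theorems 3(ii) and 4(i)

For a loop $\Gamma$, let $j$ be its number of particles, and let $\lambda=\sum_{i\in\Gamma}(|\xi_i|+|\xi_i'|)$. Its length is $\sigma\lambda$.

Replacing the sampled displacements on a prescribed loop by the true ones is an injective map on matchings. Given the truth, that loop therefore occurs with probability at most
$$\min\Big(1,\prod_{i\in\Gamma}\frac{\varphi(\xi_i')}{\varphi(\xi_i)}\Big)\le\prod_{i\in\Gamma}\sqrt{\frac{\varphi(\xi_i')}{\varphi(\xi_i)}}.$$
Multiply by $e^{j+\lambda}$. Sum over at most $N^j$ ordered tuples of particles, and over all $\xi_i'$ with $u_i+\sigma\xi_i'\equiv u_{i+1}+\sigma\xi_{i+1}$, with cyclic indices.

The sum over $\xi_j'$ runs over a coset of $\sigma^{-1}\mathbb Z^2$ and contributes at most $C$. Integrating $u_j,\dots,u_2$ in turn contributes $\sigma^2\int e^{|\xi|}\sqrt{\varphi(\xi)}\,d\xi$ each time. Each expectation over $\xi_i$ contributes a constant. Thus, for small $\rho_0$,
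$$E\sum_\Gamma e^{j+\lambda}\le CN\sum_{j\ge1}(C\rho)^{j-1}\le CN.\tag{9}$$
Markov's inequality gives the bound on loop lengths.

Exchanging $\xi$ and $\xi'$ on any one loop preserves their joint posterior weight. For a sum over particles, let $\Delta_\Gamma$ be the contribution of $\Gamma$ to the difference between its true and sampled values. The exchange reverses the sign of $\Delta_\Gamma$ alone. The mean posterior variance of the sum is therefore $\frac12E\sum_\Gamma\Delta_\Gamma^2$.

For $\Sigma_v$, the vector $\sigma\sum_{i\in\Gamma}(\xi_i-\xi_i')$ lies in $\mathbb Z^2$, so it vanishes unless $\sigma\lambda\ge1$. Comparing $v$ with its value at one point of the loop gives $|\Delta_\Gamma|\le C\|v\|_{C^1}\lambda^2$. Now (9) proves Theorem 3(ii).

For $\Xi$, the number $\Delta_\Gamma$ is the signed intersection number of the loop with the segment. Its modulus is at most $2j+\sigma\lambda$. It vanishes unless the loop lies within $C\sigma\lambda$ of an endpoint. By translation invariance, this has probability at most $C\sigma^2\lambda^2$ given the shape of the loop. Hence (9) gives $\mathcal V_N\le CN\sigma^2$. ∎

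### Proof of Lemma 10

*Mixing.* Let $p^{(t)}$ be the $t$-step transition density and $e_t=\|p^{(t)}(x,\cdot)-1\|_2^2$. Composition with $h^{-1}$ preserves the $L^2$ norm, and the Fourier coefficients of a density are bounded by one. Splitting the Fourier series at $|\omega|=R$, as in Schonbek (1985), gives
$$e_{t+1}\le e^{-\sigma^2R^2}e_t+C\sigma^2R^4.$$
Take $\sigma^2R^2=2\log(1+1/t)$. Then $(t+1)^2e_{t+1}\le t^2e_t+C\sigma^{-2}$, and $e_1\le C\sigma^{-2}$, so $e_t\le C/(\sigma^2t)$. The same argument applies to $p^{(t)}(\cdot,y)$. The Chapman–Kolmogorov equation and Cauchy–Schwarz give
$$\|p^{(t)}-1\|_\infty\le C/(\sigma^2t).\tag{10}$$

Write $\tilde H$ for a function $H(x,x')$ centred in both variables. For two independent stationary trajectories, the covariance of $\tilde H(x_t,x_t')$ at lag $t\ge1$ has modulus at most $\min(\|H\|_2^2,\,C\|H\|_1^2/(\sigma^2t)^2)$. Summing gives
$$E\Big|\sum_{t<S}\tilde H(x_t,x_t')\Big|^2\le CS\big(\|H\|_2^2+\sigma^{-2}\|H\|_1\|H\|_2\big).\tag{11}$$

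(a) We have
$$T(F)=\frac1{SN\ell^2}\sum_{i,j}\sum_{t<S}\tilde F(x_t^i,x_{t+1}^j).$$
Only the terms with $i=j$ contribute to the mean, which gives the stated formula. The contributions of distinct unordered pairs $\{i,j\}$ with $i\ne j$ are orthogonal. Since $\|F\|_1\le C\ell^2\sigma^2$ and $\|F\|_2\le C\ell\sigma$, (11) bounds their total variance by $C(\ell^2\sigma^2+\ell^3\sigma)/(S\ell^4)\le Cb$.

A diagonal summand is bounded and has absolute mean at most $C\ell^2$. By (10), its covariance at lag $t\ge2$ has modulus at most
$$C\min\big(\ell^2,\ell^4/(\sigma^2t)\big)\le C\ell^3/(\sigma\sqrt t).$$
The diagonal part thus has variance at most $C(\ell^2+\ell^3\sqrt S/\sigma)/(SN\ell^4)\le Cb$.

(b) We use the following inequality (Giné et al., 2000, combined with the decoupling of de la Peña, 1992). If the $Z_i$ are i.i.d., $H$ has mean zero in each argument, and $q\ge2$, then
$$E\Big|\sum_{i\ne j}H(Z_i,Z_j)\Big|^q\le C_q\Big(N^q(EH^2)^{q/2}+N^{1+q/2}\sum_{l=1}^2E(E_lH^2)^{q/2}+N^2E|H|^q\Big),$$
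where $E_l$ integrates the $l$-th argument.

Take $H=\tilde F(x_0^i,x_1^j)$. For $S=1$ we have $\sigma\le\ell$, so $|H|\le C$, $EH^2\le C\ell^2\sigma^2$ and $E_lH^2\le C\ell^2$. Since $N\sigma^2\ge1$, the right-hand side is at most $C_q(N\ell\sigma)^q$. Rosenthal's inequality bounds the centred diagonal sum in the same way. Dividing by $(N\ell^2)^q$ proves (b).

(c) Put $\psi=\sigma^3\partial_ip_\sigma$, which is odd. Along one trajectory, the variables $F(x_t,x_{t+1})$ are martingale differences with variance at most $C\ell^2$. The centring term $\int F(x,\cdot)\,dx=(\chi\circ h^{-1})*\psi$ has mean zero and $L^2$ norm at most $C\ell\sigma^2$. The transition operator contracts mean-zero functions by $e^{-2\pi^2\sigma^2}$, so the time sum of this term has variance at most $CS\ell^2$. The diagonal part of $T(F)$ therefore has second moment at most $C/(SN\ell^2)\le Cb^2$.

For $i\ne j$, the conditional expectation of $\tilde F(x_t^i,x_{t+1}^j)$ given the trajectories up to time $t$ is $\tilde H(x_t^i,x_t^j)$, where
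$$H(x,x')=\chi(x)\,(\psi*p_\sigma)(h(x')-h(x)).$$
The remainders are orthogonal across times and across unordered pairs. They contribute at most $C\|F\|_2^2/(S\ell^4)\le Cb^2$.

In the sum over $i\ne j$, we may replace $H$ by its symmetrization
$$H_s(x,x')=\tfrac12\big(\chi(x)-\chi(x')\big)(\psi*p_\sigma)(h(x')-h(x)).$$
Because $h$ preserves area and has bounded derivatives, $h^{-1}$ is Lipschitz. Hence $|\chi(x)-\chi(x')|\le C|h(x)-h(x')|/\ell$. It follows that $\|H_s\|_1\le C\ell\sigma^3$, while $\|H_s\|_2\le C\ell\sigma$. By (11), this part contributes at most $C\ell^2\sigma^2/(S\ell^4)=Cb^2$. ∎
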